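# The Deployment Regret of the Counterfactual Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much average reward can be lost by deploying an exact maximizer of the *counterfactual objective* of Zhang, Boehmer and Whiteson (2019). This objective has a discount $\gamma$ and a parameter $\hat\gamma$ that interpolates between the excursion and alternative life objectives. At both endpoints, the loss vanishes with the optimal bias span $H$. In between, it need not. As $H\to0$, the worst-case loss converges to an explicit constant, which is zero for $\gamma+\hat\gamma<1$, jumps to $\gamma\hat\gamma$ at $\gamma+\hat\gamma=1$, and then increases with $\hat\gamma$. We also find the exact worst case as $\hat\gamma\uparrow1$ and then $H\to\infty$. For $\gamma\ge2/3$ it is the entire reward range, although the loss at $\hat\gamma=1$ is zero.

## 1 Introduction

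Many off-policy actor-critic algorithms maximize the *excursion objective*, which weights the values of the target policy by the stationary distribution of the behavior policy (Degris et al., 2012; Imani et al., 2018). In a continuing task, deployed performance is measured instead by the *alternative life objective*, which uses the stationary distribution of the target policy. Zhang et al. (2019) connect the two through the counterfactual objective $J_{\hat\gamma}$, and optimize it with the Geoff-PAC algorithm.

The purpose of raising $\hat\gamma$ is to obtain a better deployed policy, so one may ask what a maximizer of $J_{\hat\gamma}$ is guaranteed to earn. For tabular policies, the endpoints are understood. At $\hat\gamma=1$ nothing is lost. At $\hat\gamma=0$ the loss in average reward is $O((1-\gamma)H)$ (Wang et al., 2022), whatever the behavior policy, mixing time or number of states. One would expect the intermediate guarantees to lie between these two. They do not.

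Our contribution has two parts. First, we compute the worst-case loss exactly in two limits. We also determine it up to universal constants for every $H$ when $\gamma+\hat\gamma\ge1$. Second, in that range we construct tasks on which both endpoint objectives select the optimal policy, while the expected Geoff-PAC update converges from every initialization to a policy that is worse by a constant. No choice of its trace parameters moves the threshold $\gamma+\hat\gamma=1$.

## 2 Background

Functions on states are identified with column vectors, and inequalities between them hold entrywise. We consider finite MDPs with rewards $r(s,a)\in[0,1]$ in which every stationary policy induces an ergodic chain. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, stationary distribution $d_\pi$ and value $v_\pi\doteq(I-\gamma P_\pi)^{-1}r_\pi$. We write $P_a$ for the transition matrix of action $a$. The behavior policy $\mu$ has full support, and target policies range over all stationary randomized policies. The discount is constant and the interest is 1. Unless stated otherwise, $\gamma,\hat\gamma\in(0,1)$. We set $\gamma_+\doteq\max(\gamma,\hat\gamma)$ and $\gamma_-\doteq\min(\gamma,\hat\gamma)$.

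**Average reward:** Let $\bar r^*\doteq\max_\pi d_\pi^\top r_\pi$, and define the loss $\ell\doteq\bar r^*-r$. The optimality equation
$$h(s)=\min_a\{\ell(s,a)+(P_ah)(s)\}\tag{1}$$
has a solution that is unique up to a constant (Puterman, 1994, Chapter 8). We normalize $\min h=0$ and call $\max h$ the *span* of the MDP. If the span is at most $H$, then $-H\le\ell\le1$. We use $P_*,r_*,\ell_*$ for a policy attaining the minimum in (1).

**Objectives:** Following Gelada and Bellemare (2019), let $d_{\hat\gamma}^\top\doteq(1-\hat\gamma)d_\mu^\top(I-\hat\gamma P_\pi)^{-1}$. The counterfactual objective is $J_{\hat\gamma}\doteq d_{\hat\gamma}^\top v_\pi$. Its endpoints are $J_0=d_\mu^\top v_\pi$ and $J_1=d_\pi^\top r_\pi/(1-\gamma)$. We work with the loss values
$$v\doteq(I-\gamma P_\pi)^{-1}\ell_\pi,\qquad u\doteq(I-\hat\gamma P_\pi)^{-1}v.$$
Maximizing $J_{\hat\gamma}$ is the same as minimizing $d_\mu^\top u$.

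**Geoff-PAC:** The update $Z_t$ of Geoff-PAC has trace parameters $\lambda_1,\lambda_2\in[0,1]$. Define
$$m^\top\doteq d_{\hat\gamma}^\top\big((1-\lambda_1)I+\lambda_1(I-\gamma P_\pi)^{-1}\big),\qquad \beta(s)\doteq \frac{d_{\hat\gamma}(s)}{m(s)}\in(0,1],$$
$$u_\lambda\doteq(1-\lambda_2)v+\lambda_2u,\qquad Q(s,a)\doteq\ell(s,a)+\gamma(P_av)(s)+\beta(s)\hat\gamma(P_au_\lambda)(s).$$
With exact values and density ratios, the trace limits of Zhang et al. (2019, proofs of Lemma 1 and Proposition 1) give, by linearity, the *expected update*
$$\lim_{t\to\infty}\mathbb E_\mu[Z_t]=-\sum_sm(s)\sum_aQ(s,a)\nabla\pi(a|s).\tag{2}$$
We call $\pi$ a *rest point* if each $\pi(\cdot|s)$ is supported on minimizers of $Q(s,\cdot)$. For $\lambda_1=\lambda_2=1$, the right side of (2) is $\nabla J_{\hat\gamma}$, so every maximizer of $J_{\hat\gamma}$ is a rest point.

## 3 The Deployment Regret

The *deployment regret* of $\pi$ is $\operatorname{Reg}(\pi)\doteq\bar r^*-d_\pi^\top r_\pi$. We study
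$$\mathcal R(\gamma,\hat\gamma,H)\doteq\sup\operatorname{Reg}(\pi),$$
where the supremum is over MDPs of span at most $H$, behavior policies, and global maximizers $\pi$ of $J_{\hat\gamma}$.

Expanding the two inverses gives
$$u=\sum_{t\ge0}w_tP_\pi^t\ell_\pi,\qquad w_t\doteq\sum_{j=0}^t\gamma^j\hat\gamma^{t-j}.$$
The maximizers, and hence $\mathcal R$, are therefore unchanged when $\gamma$ and $\hat\gamma$ are swapped. The weights satisfy
$$w_{t+1}=\gamma^{t+1}+\hat\gamma w_t=\hat\gamma^{t+1}+\gamma w_t.\tag{3}$$
Thus $(w_{t+1}-w_t)/\gamma^t=\gamma-(1-\hat\gamma)w_t/\gamma^t$ is strictly decreasing, and $w$ is unimodal. Since $w_0=1$ and $w_1=\gamma+\hat\gamma$, the objective weights tomorrow more than today exactly when $\gamma+\hat\gamma>1$.

An informal example, the *debt ladder*, shows why this matters. An agent owes a debt $x$. It can pay up to one unit per step, or wait at no cost, in which case the debt shrinks slightly. Only the last $\delta$ must be paid. Waiting is optimal under every discount, and the span is about $\delta$.

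Now let $\gamma+\hat\gamma>1$, and let $d_\mu$ decrease rapidly in $x$, so that the objective effectively settles small debts first. Just above $\delta$, paying now looks cheaper than paying slightly less at the next step. Once the policy pays there, the same reasoning applies one rung higher. The preference climbs the ladder until $w_x$ falls back to 1. An agent facing a debt of that size will then accept a permanent loss to avoid it.

To quantify this loss, let $N_x$ be the random rounding of $x\ge0$ to an adjacent integer, with mean $x$. Let $x^*$ be the largest $x$ with $\mathbb E w_{N_x}\ge1$. Put $N\doteq N_{x^*}$ and $L\doteq\lfloor x^*\rfloor$, so that $\mathbb Ew_N=1$ and $w_L\ge1>w_{L+1}$. Define
$$R\doteq(1-\gamma)(1-\hat\gamma)\,\mathbb E\sum_{t<N}w_t=\gamma(1-\mathbb E\gamma^N)=\hat\gamma(1-\mathbb E\hat\gamma^N).\tag{4}$$
The equalities follow by summing (3) over $t<N$. In words, $R$ is the fraction of the total weight spent before $w$ drops below its initial value.

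If $\gamma+\hat\gamma<1$, then $R=0$. If $\gamma+\hat\gamma=1$, then $N=1$ and $R=\gamma\hat\gamma$. Whenever $\gamma+\hat\gamma\ge1$, we have $N\ge1$ and $1=\mathbb Ew_N\ge2\,\mathbb E\gamma_-^N$, so
$$\gamma_-/2\le R<\gamma_-.\tag{5}$$
Finally, $x^*$ is nondecreasing in $\hat\gamma$ and tends to infinity as $\hat\gamma\uparrow1$. Hence $R$ increases to $\gamma$.

## 4 Worst-Case Deployment Regret

We first record what a rest point satisfies. The average of $Q(s,\cdot)$ under $\pi$ is at most its value at the action attaining (1). Hence, at every state,
$$v+\beta\hat\gamma P_\pi u_\lambda\le\ell_*+\gamma P_*v+\beta\hat\gamma P_*u_\lambda.\tag{6}$$
Let $\Phi\doteq\max(\gamma v-h)$. Substitute $\ell_*=h-P_*h$ and add $(1-\beta)\hat\gamma P_\pi u_\lambda\le(1-\beta)\hat\gamma\max u_\lambda$. This removes $\beta$, and with it the behavior policy:
$$v+\hat\gamma P_\pi u_\lambda\le h+\Phi+\hat\gamma\max u_\lambda.\tag{7}$$
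For $\hat\gamma=0$, (7) gives $v-h\le\Phi\le\gamma\max(v-h)$, so $v\le h$. This recovers the endpoint guarantee $\mathcal R(\gamma,0,H)\le(1-\gamma)H$.

**Theorem 1 (Deployment Regret Theorem).** *For every $H>0$,*
$$R\le\mathcal R(\gamma,\hat\gamma,H)\le R+(1-\gamma+2\Lambda)H,\qquad\Lambda\doteq\frac{(1-\gamma)\gamma^{L+1}}{w_L-w_{L+1}}.$$
*In particular, $\lim_{H\downarrow0}\mathcal R(\gamma,\hat\gamma,H)=R$.*

*Proof.* The lower bound is trivial when $R=0$. Otherwise it is Proposition 1 below with $\lambda_1=\lambda_2=1$.

For the upper bound, let $\pi$ be a maximizer. Then (7) reads $u\le h+\Phi+\hat\gamma\max u$, so $(1-\hat\gamma)\max u\le H+\Phi$. Consequently,
$$\operatorname{Reg}(\pi)=(1-\gamma)(1-\hat\gamma)d_\pi^\top u\le(1-\gamma)(H+\Phi).\tag{8}$$
Let $s$ attain $\Phi$. The two bounds on $u$ give
$$(1-\hat\gamma)u(s)\le(1-\hat\gamma)(h(s)+\Phi)+\hat\gamma(H+\Phi)\le\gamma v(s)+\hat\gamma H.$$
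Write $\ell_t\doteq(P_\pi^t\ell_\pi)(s)\in[-H,1]$. By (3), the last inequality says $\sum_t(w_{t+1}-w_t)\ell_t\ge-\hat\gamma H$. Therefore
$$(1-\gamma)\Phi\le(1-\gamma)\gamma v(s)\le\sum_te_t\ell_t+\Lambda H,\qquad e_t\doteq(1-\gamma)\gamma^{t+1}+\Lambda(w_{t+1}-w_t).$$
The ratio $e_t/\gamma^t$ is decreasing and $e_L=0$. So $e_t$ is positive before $L$ and negative after it. Moreover,
$$\sum_{t<L}e_t=\mathbb E\sum_{t<N}e_t=\gamma(1-\mathbb E\gamma^N)+\Lambda(\mathbb Ew_N-1)=R.$$
Since $\sum_te_t=\gamma-\Lambda$, we have $\sum_{t>L}|e_t|=R-\gamma+\Lambda\le\Lambda$. Thus $\sum_te_t\ell_t\le R+\Lambda H$, and (8) completes the proof. $\square$

The next bound is the useful one when $H$ is not small.

**Theorem 2.** *For every $H>0$,*
$$\mathcal R(\gamma,\hat\gamma,H)\le(1-\gamma_+)H+\gamma_-\max\Big\{1,\frac1{(1+\gamma_+)(1-\gamma_-)}\Big\}.\tag{9}$$
*If $\gamma+\hat\gamma\ge1$, then $\mathcal R(\gamma,\hat\gamma,H)$ lies between $\frac16$ and $2$ times $\min\{1,(1-\gamma_+)H+\gamma_-\}$.*

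*Proof.* By symmetry, assume $\gamma\ge\hat\gamma$. For a maximizer $\pi$, define
$$\nu\doteq\hat\gamma/\gamma,\qquad B\doteq1/(1-\hat\gamma),\qquad\bar v\doteq v-h,$$
$$\hat v\doteq(I-\hat\gamma P_\pi)^{-1}\ell_\pi,\qquad p\doteq(I-\hat\gamma P_\pi)^{-1}(1-r_\pi)\in[0,B].$$
Let $V\doteq\max\bar v$ and $W\doteq\max(\bar v-\nu^2p)$. Since $h\ge0$,
$$v-\ell_*-\gamma P_*v\ge\bar v-\gamma P_*\bar v.$$
Inequality (6) is affine in $\beta$, so at each state it also holds with $\beta=0$ or with $\beta=1$. When it holds with $\beta=1$, multiply it by $1-\nu$ and use $(1-\nu)u=v-\nu\hat v$ to get
$$v-\ell_*-\gamma P_*v\le\nu(\hat v-\ell_*-\hat\gamma P_*\hat v)=\nu\big(p-(1-r_*)-\hat\gamma P_*p\big)\le\nu(p-\hat\gamma P_*p).$$
Every state therefore satisfies
$$\text{(I)}\quad\bar v\le\gamma V\qquad\text{or}\qquad\text{(II)}\quad\bar v\le\gamma W+\nu p.$$
By (8), $\operatorname{Reg}(\pi)\le(1-\gamma)H+\gamma(1-\gamma)V$, so we may assume $V>0$. A state attaining $V$ then satisfies (II), giving $V\le\gamma W+\nu B$. Now consider a state attaining $W$.

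- If it satisfies (I), then $W\le\gamma V$. Hence $(1-\gamma)V\le\nu B/(1+\gamma)$.
- If it satisfies (II), then $(1-\gamma)W\le\nu(1-\nu)B$. Hence $(1-\gamma)V\le\nu B\big(\gamma(1-\nu)+1-\gamma\big)=\nu$.

This proves (9). The factor 2 follows from (9) when $\gamma_-\le1/2$, and from $\mathcal R\le1$ otherwise.

For $\gamma+\hat\gamma\ge1$, Appendix A.4 shows $\mathcal R\ge\gamma_+(1-\gamma_+^H)$. As $\gamma_+\ge1/2$, this is at least $\frac14\min\{1,(1-\gamma_+)H\}$. Theorem 1 and (5) give $\mathcal R\ge\gamma_-/2$. Together these yield the factor $\frac16$. $\square$

Both branches of the maximum in (9) are attained in the limit as the objective approaches $J_1$.

**Theorem 3.** *For every $\gamma\in(0,1)$,*
$$\lim_{H\to\infty}\ \liminf_{\hat\gamma\uparrow1}\mathcal R(\gamma,\hat\gamma,H)=\begin{cases}\gamma,&\gamma\le1/2,\\[2pt] \dfrac{\gamma}{2(1-\gamma)},&1/2\le\gamma\le2/3,\\[6pt] 1,&\gamma\ge2/3,\end{cases}$$
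*and the same holds with $\limsup$.*

*Proof.* The upper bound follows from (9) and $\mathcal R\le1$. For $\gamma\le1/2$, the lower bound follows from Theorem 1 because $R\to\gamma$. For $\gamma>1/2$, Appendix A.5 constructs a ladder that alternates between states of types (I) and (II). $\square$

We now turn to the algorithm, with arbitrary trace parameters. Define
$$y_t\doteq(1-\lambda_2)\gamma^t+\lambda_2w_t,\qquad z_0\doteq1,\qquad z_{t+1}\doteq\gamma^{t+1}+\hat\gamma y_t.$$
The sequence $z$ gives the time weights of $Q$ when $\beta=1$, and $z_1=\gamma+\hat\gamma$. For $\gamma+\hat\gamma\ge1$, let $x^*_\lambda$ be the smallest $x\ge1$ with $\mathbb Ez_{N_x}=1$. With $N'\doteq N_{x^*_\lambda}$, set
$$R_\lambda\doteq\min\Big\{\gamma(1-\mathbb E\gamma^{N'}),\ \frac{\gamma+\lambda_2\hat\gamma}{\gamma+\hat\gamma}\,\hat\gamma(1-\mathbb E\hat\gamma^{N'})\Big\}>0.$$
When $\lambda_2=1$, we have $z=w$, $x^*_\lambda=x^*$ and $R_\lambda=R$. Below, we identify policies that differ only at states where all actions coincide.

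**Proposition 1.** *Fix $\lambda_1,\lambda_2\in[0,1]$ and $H,\varepsilon>0$. If $\gamma+\hat\gamma<1$, every rest point of every MDP of span at most $H$ has regret at most $3H/(1-\gamma-\hat\gamma)$.*

*If $\gamma+\hat\gamma\ge1$, there is a two-action MDP with positive transition probabilities and span at most $H$ in which, for uniform $\mu$:*

1. *One policy is the unique maximizer of $J_1$, and of $J_0$ under every discount in $[0,1)$.*
2. *There is a unique rest point $\pi^\dagger$, and $\operatorname{Reg}(\pi^\dagger)\ge R_\lambda-\varepsilon$.*
3. *For tabular softmax policies and any constant positive step size, the expected update (2) converges to $\pi^\dagger$ from every initialization.*

*Proof.* The first claim follows from (7), and the second from a perturbed debt ladder. See Appendix A.3. $\square$

Our examples have a very uneven $d_\mu$, and $\pi^\dagger$ mixes slowly in them. The excursion objective keeps its guarantee on the same tasks. The standard change-of-measure argument (Kakade and Langford, 2002) shows that poor coverage is necessary for the failure.

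**Proposition 2.** *In an MDP of span at most $H$, every maximizer $\pi$ of $J_{\hat\gamma}$ satisfies $\operatorname{Reg}(\pi)\le2\|d_\pi/d_\mu\|_\infty(1-\gamma_+)H$.*

*Proof.* Write $\ell_\pi=\Delta_\pi+h-P_\pi h$, where $\Delta_\pi\ge0$ and $\Delta_*=0$. The weights $\bar w_t\doteq(1-\gamma)(1-\hat\gamma)w_t$ are unimodal, sum to 1, and are at most $1-\gamma_+$. Summation by parts gives $|\sum_t\bar w_td_\mu^\top P_\pi^t(h-P_\pi h)|\le(1-\gamma_+)H$ for every policy. Comparing a maximizer with the optimal policy then gives $\sum_t\bar w_td_\mu^\top P_\pi^t\Delta_\pi\le2(1-\gamma_+)H$. Finally, $d_\mu^\top P_\pi^t\ge d_\pi^\top/\|d_\pi/d_\mu\|_\infty$ and $\operatorname{Reg}(\pi)=d_\pi^\top\Delta_\pi$. $\square$

In a fixed MDP, the regret therefore vanishes as $\hat\gamma\uparrow1$, consistent with the continuity observed by Zhang et al. (2019). Theorems 1 and 3 measure how far this convergence is from being uniform.

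## 5 Numerical Values

We evaluate the formulas to answer two questions. 1) How large is $R$ at the parameter values used by Zhang et al. (2019)? 2) Do their shortened traces remove the effect?

| $\gamma$ | $\hat\gamma$ | Setting | $x^*$ | $R$ |
|---|---|---|---|---|
| 0.6 | below 0.4 | below the threshold | 0 | 0 |
| 0.6 | 0.4 | at the threshold | 1 | 0.240 |
| 0.6 | 0.6 | two-circle MDP | 2.37 | 0.416 |
| 0.6 | 0.9 | two-circle MDP | 10.34 | 0.597 |
| 0.99 | 0.2 | robot simulation | 22.46 | 0.200 |

For the last row, Theorems 1 and 2 give
$$0.2-10^{-16}\le\mathcal R(0.99,0.2,H)\le0.2+0.01H,$$
whereas $\mathcal R(0.99,0,H)\le0.01H$. With their trace parameters $\lambda_1=0.7$ and $\lambda_2=0.6$, we still have $R_\lambda>0.186$. These are worst cases over tabular tasks and do not predict performance on those particular benchmarks.

## 6 Related Work

The closest guarantees are reductions from average reward to discounted reward. Wang et al. (2022) bound the regret of a discount-optimal policy by $O((1-\gamma)H)$, and Zurek and Chen (2024) use such reductions to obtain optimal sample complexities. Mambelli et al. (2024) bound the gap between excursion and on-policy gradients as $\gamma\to1$. These results concern a single geometric discount. Theorem 1 shows that no span-only bound vanishing with $H$ extends to $\gamma+\hat\gamma\ge1$. We know of no earlier worst-case deployment analysis for intermediate $\hat\gamma$.

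Counterexamples are known for semi-gradient off-policy updates (Imani et al., 2018; Liu et al., 2019; Graves et al., 2023) and for policy gradients with a dropped discount (Nota and Thomas, 2020). In those examples the update is not the gradient of the intended objective. Our lower bounds hold for the exact gradient and the global maximizer, with no restriction on the stationary policy.

For $\gamma\ne\hat\gamma$, $J_{\hat\gamma}$ is a weighted discounted criterion in the sense of Feinberg and Shwartz (1994). Bahmani et al. (2026) study the complexity of optimizing criteria with several discounts. Our question is what the optimizer earns in the long run.

The unraveling in the debt ladder is an idea from time-inconsistent planning. O'Donoghue and Rabin (1999) show that agents who anticipate their own bias can act far too early, and Kleinberg et al. (2016) obtain exponential reward losses for such agents on acyclic graphs. Chains with costly self-loops also appear in tightness examples for approximate dynamic programming (see Scherrer and Lesner, 2012). We show that a single global objective can enforce this unraveling, and we prove matching upper bounds over all ergodic MDPs.

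## 7 Conclusions

The counterfactual objective interpolates between two objectives without interpolating between their deployment guarantees. Once $\gamma+\hat\gamma\ge1$, its worst-case regret contains a term of order $\min(\gamma,\hat\gamma)$, however small the span. For tabular policies, the excursion objective with discount $\max(\gamma,\hat\gamma)$ avoids this term. We have not determined the exact value of $\mathcal R$ between the two limits we treat, and we have not analyzed transition-dependent discounts.

## A Constructions and Proofs

### A.1 Ladders

A *ladder* is a deterministic MDP with states $s_0,\dots,s_K$, actions *wait* and *pay*, and costs in $[-\sigma,1]$ for some $\sigma\ge0$. It has the following structure.

- At the *home* $s_0$, both actions stay. Waiting costs 0 and paying costs 1.
- At an inner state $s_j$, $0<j<K$, both actions move to a lower index. The state is *forced* if the two actions coincide, and *free* otherwise.
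- At the *trap* $s_K$, paying costs $g\in(0,1)$ and stays. Waiting costs 0 and moves to $s_{K-1}$.
- Some states other than home are *entries*. The trap is an entry, and every state is an entry or is reachable from one.
- Each free state $s_j$ has a *depth* $k\ge0$. This means that $s_{j+k}$ is the first entry at or above $s_j$, and that each $s_i$ with $j<i\le j+k$ is forced and moves to $s_{i-1}$.

We perturb a ladder into an MDP $M_{\eta,\zeta}$ in two steps. First, paying at home moves to each entry $s_j$ with probability $\eta^j$, and otherwise stays. Second, with probability $\zeta$, any transition is replaced by a jump. The jump goes to the trap with probability $1-\zeta$ and to a uniform state otherwise. The behavior policy is uniform, and the reward is $(1-\text{cost})/(1+\sigma)\in[0,1]$. We compute $Q$ with costs in place of $\ell$, which only rescales differences between actions.

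Let $\pi^\circ$ always wait. Let $\pi^\dagger$ wait at home and pay elsewhere. Define
$$\omega^\beta_t\doteq(1-\beta)\gamma^t+\beta z_t,\qquad\beta_k\doteq\frac{\sum_{t\le k}\hat\gamma^t}{\sum_{t\le k}\big((1-\lambda_1)\hat\gamma^t+\lambda_1w_t\big)}.$$
Note that $\beta_0=1$. We impose three conditions on the unperturbed ladder.

**(a)** At each free state of depth $k$, $\langle\omega^{\beta_k},\kappa^{\rm wait}-\kappa^{\rm pay}\rangle>0$. Here $\kappa^a$ is the cost sequence of taking $a$ and then following $\pi^\dagger$.

**(b)** Let $\kappa$ be the cost sequence of $\pi^\dagger$ from $s_{K-1}$, and let $\kappa^{(i)}\doteq(g,\dots,g,0,\kappa)$ with $i$ copies of $g$. Then $\inf_{i\ge1}\langle\omega^\beta,\kappa^{(0)}-\kappa^{(i)}\rangle>0$ for $\beta=0$ and $\beta=1$.

**(c)** Let $\phi_\alpha$ be the total $\alpha$-discounted cost of $\pi^\circ$. Then $\max\phi_1-\min\phi_1<H$. Moreover, for all $\alpha$ in a compact set $A\subseteq[0,1]$ containing 1, and at every state $s$ that is not forced, paying leads to a state $s'$ with
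$$\text{cost}(s,\text{pay})+\alpha\phi_\alpha(s')>\phi_\alpha(s).$$

**Lemma 1.** *Assume (a)–(c). For small enough $\eta>0$ and then small enough $\zeta>0$, $M_{\eta,\zeta}$ has span at most $H$. The policy $\pi^\circ$ is uniquely optimal for average reward and for every discount in $A\setminus\{1\}$. The policy $\pi^\dagger$ is the unique rest point, and the expected softmax update converges to it from every initialization. Finally, $\operatorname{Reg}(\pi^\dagger)\to g/(1+\sigma)$ as $\zeta\to0$.*

*Proof.* **Optimality of $\pi^\circ$.** Consider the linear system
$$\bar\phi\mathbf 1+(I-\alpha P_{\pi^\circ})\phi=\text{cost}_{\pi^\circ},\qquad\phi(s_0)=0,$$
in the scalar $\bar\phi$ and the vector $\phi$. At $\eta=\zeta=0$ it is triangular and nonsingular for every $\alpha\in[0,1]$, with solution $(0,\phi_\alpha)$. By continuity and compactness, its solution satisfies the strict inequalities in (c), with $\bar\phi+\phi(s)$ on the right of the last one, for all small $\eta,\zeta$. For $\alpha=1$, it then solves the average-cost optimality equation. For $\alpha<1$, $\phi+\bar\phi/(1-\alpha)$ solves the discounted one. In both cases waiting is the unique minimizer wherever the actions differ. This proves the claims about $\pi^\circ$ and the span.

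**Regret.** The optimal average cost $\bar\phi$ tends to 0 with $\zeta$. Stationarity under $\pi^\dagger$ gives $d_{\pi^\dagger}(s_K)\ge(1-\zeta)d_{\pi^\dagger}(s_K)+\zeta(1-\zeta)$, so $d_{\pi^\dagger}(s_K)\ge1-\zeta$. Its average cost therefore tends to $g$.

**Preferences at $\zeta=0$.** We claim that, for small $\eta$, the action $\pi^\dagger(s_j)$ has strictly smaller $Q$ at each non-forced $s_j$, for every policy that agrees with $\pi^\dagger$ below $s_j$.

At home, the gap is $1-O(\eta)$ for every policy.

At the trap, waiting produces $\kappa^{(0)}$. Paying produces a mixture of the $\kappa^{(i)}$, $i\ge1$, and their limit. Condition (b) gives the claim for every $\beta\in[0,1]$.

Now let $s_j$ be free of depth $k$. The behavior chain is irreducible. Counting visits between returns to home gives
$$d_\mu(s_i)=\tfrac12d_\mu(s_0)\sum_{e\ge i:\ s_e\text{ an entry}}\eta^e\,n_{e,i}\qquad(i\ge1),$$
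where $n_{e,i}\le2$ is the expected number of visits to $s_i$, starting from $s_e$, before reaching home. Put $q\doteq\frac12d_\mu(s_0)\eta^{j+k}$. Each of $s_j,\dots,s_{j+k}$ has mass $q(1+O(\eta))$, and the higher states have total mass $O(\eta)q$. A policy that waits at home never moves upward, so
$$(d_\mu^\top P_\pi^t)(s_j)=q\big(\mathbb 1\{t\le k\}+O(\eta)\big)$$
uniformly in $t$ and in such $\pi$. Hence $\beta(s_j)=\beta_k+O(\eta)$. Since $Q(s_j,a)=\langle\omega^{\beta(s_j)},\kappa^a\rangle$, condition (a) proves the claim.

**Preferences at $\zeta>0$.** Fix such an $\eta$. The distribution $d_\mu$ is positive and continuous at $\zeta=0$, so $Q$ is jointly continuous in $(\pi,\zeta)$. By compactness there is $\epsilon>0$ such that, for all small $\zeta$, the gap at each non-forced $s_j$ is at least $\epsilon$ whenever $\pi$ is within $\epsilon$ of $\pi^\dagger$ below $s_j$. Induction on $j$ shows that $\pi^\dagger$ is the unique rest point.

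For convergence, let $p_j$ be the softmax probability of $\pi^\dagger(s_j)$. One update increases its log-odds by the step size times $2m(s_j)p_j(1-p_j)$ times the gap, and $m\ge(1-\hat\gamma)d_\mu>0$. Once the lower states stay within $\epsilon$ of $\pi^\dagger$, the log-odds increase and cannot have a finite limit. By induction, $p_j\to1$ at every non-forced state. $\square$

### A.2 The Trap Condition

Let $\chi^x_t\doteq\Pr(N_x>t)=\min\{1,(x-t)_+\}$. This is the cost sequence of paying off a debt $x$ at full speed.

**Lemma 2.** *Condition (b) holds for all $\kappa$ sufficiently close to $\chi^x$ in $\ell^1$ in each of these cases:*

1. *$\gamma+\hat\gamma\ge1$, $x=x^*_\lambda$ and $g<R_\lambda$.*
2. *$\lambda_2=1$, $x\ge x^*$ and $g<\gamma(1-\mathbb E\gamma^{N_x})$.*

*Proof.* The weights are bounded, so it suffices to treat $\kappa=\chi^x$. For $\omega\in\{\omega^0,\omega^1\}$, telescoping gives
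$$\langle\omega,\kappa^{(i)}-\kappa^{(i+1)}\rangle=D_i-g\omega_i,\qquad D_i\doteq\omega_{i+1}-\mathbb E\omega_{i+1+N_x}.$$
If $D_i\ge G\omega_i$ for all $i\ge0$ and some $G>g$, the infimum in (b) is at least $G-g$. For $\omega^0$, we have $D_i=\gamma(1-\mathbb E\gamma^{N_x})\gamma^i$, which suffices in both cases. It remains to treat $\omega^1=z$.

In case 1, both $y$ and $z$ satisfy the recurrence $f_{t+1}=\gamma f_t+\lambda_2\hat\gamma^{t+1}$, the first for $t\ge0$ and the second for $t\ge1$. Put $G'\doteq\hat\gamma(1-\mathbb E\hat\gamma^{N'})$. Since $N'\ge1$ and $\mathbb Ez_{N'}=1$,
$$D_0=\hat\gamma-\lambda_2\hat\gamma\,\mathbb E\hat\gamma^{N'}\ge G',\qquad D_{i+1}=\gamma D_i+\lambda_2\hat\gamma^{i+1}G'.$$
Thus $D_i\ge G'y_i$. For $i\ge1$, we have $z_i-y_i=(1-\lambda_2)\hat\gamma\gamma^{i-1}$ and $y_i\ge(\gamma+\lambda_2\hat\gamma)\gamma^{i-1}$. Hence $y_i\ge z_i(\gamma+\lambda_2\hat\gamma)/(\gamma+\hat\gamma)$ for all $i\ge0$, and $D_i\ge R_\lambda z_i$.

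In case 2, $z=w$. Put $G\doteq\gamma(1-\mathbb E\gamma^{N_x})$. By (3), $D_i=\hat\gamma D_{i-1}+G\gamma^i$, where $D_{-1}=1-\mathbb Ew_{N_x}\ge0$. Thus $D_i\ge Gw_i$. $\square$

### A.3 Proof of Proposition 1

**The case $\gamma+\hat\gamma<1$.** Let $\psi\doteq v+\hat\gamma P_\pi u_\lambda$ and $\Psi\doteq\max\psi$. From $\ell_\pi\ge h-P_\pi h$ we get
$$v\ge h-(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi h\ge-H,$$
and so $u_\lambda\ge-H/(1-\hat\gamma)$. Therefore $v\le\Psi+H/(1-\hat\gamma)$. Also $u_\lambda=\psi-(1-\lambda_2)\hat\gamma P_\pi v\le\Psi+H$. By (7) and $\gamma<1-\hat\gamma$,
$$\Psi\le H+\gamma\max v+\hat\gamma\max u_\lambda\le(\gamma+\hat\gamma)\Psi+3H.$$
The claim follows because $\operatorname{Reg}(\pi)\le\operatorname{Reg}(\pi)\sum_tz_t=d_\pi^\top\psi\le\Psi$.

**The case $\gamma+\hat\gamma\ge1$.** Choose $g\in(0,R_\lambda)$ with $g>R_\lambda-\varepsilon$. Choose rationals $X<x^*_\lambda$ and $0<\delta<\min\{X,g,H\}$, with $X$ close to $x^*_\lambda$. Set $\sigma=0$ if $\gamma+\hat\gamma>1$, and otherwise take a small $\sigma\in(0,\delta)$. Finally, let $n$ be large, with $nX$ and $n\delta$ integers.

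The inner states are the debts $0,1/n,\dots,X$, in this order, and all are entries.

- Debt 0 is forced. It costs $-\sigma$ and moves home.
- A debt $0<x\le\delta$ is forced. It costs $x$ and moves to debt 0.
- At a debt $x>\delta$, waiting costs 0 and moves to $x-1/n$. Paying costs $\min(x,1)$ and moves to $(x-1)_+$.

We check (a), where all depths are 0. If $\gamma+\hat\gamma>1$, then $\kappa^{\rm pay}=\chi^x$ and $\kappa^{\rm wait}=(0,\chi^{x-1/n})$, so
$$\langle z,\kappa^{\rm wait}-\kappa^{\rm pay}\rangle\ge\sum_t(z_{t+1}-z_t)\chi^x_t-\frac{\|z\|_\infty}n=\mathbb Ez_{N_x}-1-\frac{\|z\|_\infty}n.\tag{10}$$
The continuous function $\mathbb Ez_{N_x}-1$ is positive on $[\delta,X]$, so (10) is positive for large $n$. If $\gamma+\hat\gamma=1$, then $X<1$, $z_1=1$ and $z_2\le1-\gamma\hat\gamma$. The sequences are $\kappa^{\rm pay}=(x,-\sigma,0,\dots)$ and $\kappa^{\rm wait}=(0,x-1/n,-\sigma,0,\dots)$. The gap is at least $\sigma\gamma\hat\gamma-1/n>0$.

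For (b), $\|\kappa-\chi^{x^*_\lambda}\|_1\le x^*_\lambda-X+\sigma$, so Lemma 2(1) applies.

For (c), take $A=[0,1]$. The function $\phi_1$ has range in $[-\sigma,\delta-\sigma]$. We have $\phi_\alpha\ge-\sigma$ everywhere. At every non-forced state, $\phi_\alpha\le\delta-\alpha\sigma$ and paying costs more than $\delta$. This gives (c).

Lemma 1 now yields all three claims, with $\sigma$ small enough that $g/(1+\sigma)>R_\lambda-\varepsilon$. $\square$

### A.4 The Lower Bound in Theorem 2

Assume $\gamma=\gamma_+$ by symmetry, and take $\lambda_1=\lambda_2=1$. Let $j\doteq\lceil H\rceil-1$. We show that $\mathcal R\ge\gamma(1-\mathbb E\gamma^{N+j})$. This is at least $\gamma(1-\gamma^H)$ because $N+j\ge H$.

For $j=0$, this is Theorem 1. For $j\ge1$, take the ladder of A.3 with $\delta<H-j$, and insert a path of $j$ forced states of cost 1 from the trap to debt $X$. Condition (a) is unaffected. Condition (c) holds with $A=\{1\}$, since the range of $\phi_1$ has length $j+\delta<H$ and paying at the trap adds $g>0$. The sequence $\kappa$ can be made arbitrarily close to $\chi^{x^*+j}$. By Lemma 2(2), condition (b) then holds for any fixed $g<\gamma(1-\mathbb E\gamma^{N+j})$. Apply Lemma 1 with $\sigma$ arbitrarily small. $\square$

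### A.5 The Lower Bound in Theorem 3

By symmetry, we may fix $\hat\gamma=b>1/2$ and let $\gamma\uparrow1$. Take $\lambda_1=\lambda_2=1$ and $\sigma=0$. Fix
$$b<g<g'<\min\Big\{1,\frac b{2(1-b)}\Big\}.$$
Choose $\epsilon\in(0,b)$ and then positive integers $k,k'$, all independent of $\gamma$, such that
$$2g'+3\epsilon<\frac b{1-b},\qquad\frac{b^{k+1}}{1-b}<\epsilon,\qquad\frac b{(1-b)^3(k+1)}<\epsilon,\qquad k'(1-g')>k.$$
We show that $\mathcal R(\gamma,b,k'+1)\ge g$ for all $\gamma$ near 1. Since $\mathcal R$ is nondecreasing in $H$, this proves the theorem.

**Construction.** Let $X$ be the largest integer with $1-\gamma^X\le g'$. As $\gamma\uparrow1$, we have $1-\gamma^X\to g'$ and $L\to\infty$, and (4) gives $1-\gamma^L\to b$. In particular, $X>x^*$ and $L\ge k$ eventually. Start from the debt ladder on $\{0,1/n,\dots,X\}$ with $\delta=1/2$, where the even integer $n>1/\epsilon$ is chosen after $\gamma$.

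For each debt $x>L-1$, redirect its waiting action to a new free state $C_x$, with the following actions.

- Waiting at $C_x$ costs 0 and moves to debt $x-1/n$.
- Paying at $C_x$ starts a forced detour to debt $x-1/n$. Including this first step, the detour has $k$ steps of cost 0 followed by $k'$ steps of cost $\tau_x$.

Also add a path of $k$ forced, zero-cost states leading into $C_x$. Of the new states, only the top of this path is an entry. Order the states as debt $x-1/n$, the detour, $C_x$, its path, and debt $x$. Then $C_x$ has depth $k$, and free debts have depth 0.

**Choice of $\tau_x$.** All $o(1)$ terms below refer to $\gamma\uparrow1$ and are uniform in $x$ and $n$. Write $V_\alpha(\kappa)\doteq\sum_t\alpha^t\kappa_t$, and put
$$f_x\doteq(1-\gamma)V_\gamma(\chi^{x-1/n})\in[b-o(1),g'].$$
At $C_x$,
$$V_\gamma(\kappa^{\rm wait}-\kappa^{\rm pay})=(k+k'-1)f_x-k'\tau_x+o(1).$$
This exceeds $\epsilon$ at $\tau_x=0$ and is negative at $\tau_x=1$. Choose $\tau_x\in(0,1)$ to make it exactly $\epsilon$.

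**Condition (a).** With $\nu\doteq b/\gamma\to b$, we have $(1-\nu)\langle w,\cdot\rangle=V_\gamma-\nu V_b$.

At $C_x$, $V_b(\kappa^{\rm wait}-\kappa^{\rm pay})\le1/(1-b)$. Also $\beta_k\le1/((1-b)(k+1))$, since $w_t\ge1$ for $t\le k$. Therefore
$$\langle\omega^{\beta_k},\kappa^{\rm wait}-\kappa^{\rm pay}\rangle\ge\epsilon-\frac{\beta_k\nu}{(1-\nu)(1-b)}\ge\epsilon-\frac b{(1-b)^3(k+1)}-o(1)>0.$$

At a debt $x>L-1$, paying gives $\chi^x$. Waiting gives one zero-cost step followed by the paying sequence of $C_x$. Hence
$$V_\gamma(\kappa^{\rm wait}-\kappa^{\rm pay})=\gamma\big(\gamma V_\gamma(\chi^{x-1/n})-\epsilon\big)-V_\gamma(\chi^x)\ge-2g'-\epsilon-1/n.$$
Moreover, $V_b(\kappa^{\rm pay})\ge(1-b^{L-1})/(1-b)$ and $V_b(\kappa^{\rm wait})\le b^{k+1}/(1-b)<\epsilon$. Thus
$$(1-\nu)\langle w,\kappa^{\rm wait}-\kappa^{\rm pay}\rangle\ge\frac b{1-b}-2g'-3\epsilon-o(1)>0.$$

At free debts $x\le L-1$, inequality (10) applies once $n$ is large.

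**Conditions (b) and (c).** We have $\kappa=\chi^X$, $X>x^*$ and $\gamma(1-\gamma^X)\to g'>g$. So Lemma 2(2) gives (b).

For (c), take $A=\{1\}$. The function $\phi_1$ lies in $[0,k'+\delta]$ and equals $\delta$ at free debts, at each $C_x$ and at the trap. Paying at a free debt costs more than $\delta$. Paying at $C_x$, at the trap or at home adds $k'\tau_x$, $g$ or 1, respectively. So (c) holds with $H=k'+1$.

By Lemma 1, the unique maximizer of $J_{\hat\gamma}$ in the perturbed ladder has regret tending to $g$ as $\zeta\to0$. $\square$
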